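# Bounding the discriminatory accuracy added to a partial risk-score in matched two-phase studies

Claude

*Autonomous unpublished manuscript*

## Summary

In a two-phase study, the cohort gives the Area Under the Curve (AUC) of a partial risk-score. A sub-study matched on that score shows how well a biomarker separates cases from their matched controls. The quantity of scientific interest is a third one: the increase in AUC obtained by combining the two. In this article, we bound that increase in terms of the first two quantities, allowing arbitrary distributions, dependence and interactions. If the matched AUC is $1/2+d$ at each value of the score, the smallest possible increase is $3d^2J\{1+O(d^2)\}$, where $J$ is an explicit function of the AUC of the partial risk-score. We prove an explicit lower bound with this leading term for every $d$, and determine the largest possible increase exactly. For weak biomarkers, the worst case retains at least $3\pi^2/32\approx92.5\%$ of the gain predicted by the binormal model, and this constant is optimal. A combination rule based on ranks achieves the guarantee. Its gain can be estimated without bias from matched pairs, with no sampling weights or imputation model. We illustrate the bounds using published results for a lung cancer risk model.

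## 1. Introduction

Expensive biomarkers are measured in the hope that they will improve an existing risk model. Pal Choudhury, Chaturvedi and Chatterjee (2017) studied how to evaluate such models in two-phase studies. They reduced the phase-I covariates to a partial risk-score and used it to estimate the AUC of a pre-specified full model. One of their designs matches cases and controls on this score, and Zhang *and others* (2026) develop a related design. In the 2017 application to lung cancer, biomarkers with appreciable relative risks gave little improvement in AUC. This raises a question that precedes estimation. If a biomarker discriminates among subjects with the same partial risk-score, how much must it add to the AUC, and how much can it add?

Matched accuracy and incremental value are known to be different quantities (Janes and Pepe, 2008; Kerr and Pepe, 2011). Pepe *and others* (2013) showed that the optimal AUC increases exactly when the biomarker is a risk factor given the baseline predictors, but that equivalence does not give the size of the increase. Quantitative statements usually rest on normal distributions (Su and Liu, 1993; Fong *and others*, 2021). For conditionally independent predictors, Chen *and others* (2021) proved that the optimal AUC has diminishing returns. Their result limits the gain from above and does not cover dependent predictors.

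In this article, we answer both parts of the question without a distributional model. The lower bound is the harder part. It must hold when the distribution of the biomarker changes arbitrarily with the partial risk-score. It must also resolve a second-order gain, so no fixed fraction of the baseline accuracy can be lost in the argument. We obtain it by constructing a family of combined scores that are exactly uniform among controls and linear in the matched rank of the biomarker.

Several ingredients are classical. We use the optimality of the risk function (McIntosh and Pepe, 2002), placement values (Pepe and Cai, 2004), and the Fourier formula for the optimal AUC of Barrett *and others* (1998). The factor 3 has the same origin as in Glasser's (1962) inequality between the mean difference and the standard deviation. The function $J$ is an analogue of the extremal value of an integrated squared density found by Hodges and Lehmann (1956).

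Section 2 states the results. Sections 3 and 4 give numerical values and an application, and Section 5 discusses limitations. Complete proofs are in the Supplementary Materials.

## 2. Methods

Let $S$ be the partial risk-score and $W$ the vector of phase-II risk factors. Subscripts 1 and 0 refer to cases and controls. The *optimal AUC* of a variable is the AUC of its case-control likelihood ratio, with ties counted as one half. No function of the variable has a larger AUC.

Let $\delta_{obs}$ and $\delta_{full}$ be the optimal AUCs of $S$ and $(S,W)$, and define the gain
$$\Delta=\delta_{full}-\delta_{obs}.$$
When disease risk is non-decreasing in $S$, $\delta_{obs}$ is the ordinary AUC of $S$. We assume $1/2<\delta_{obs}<1$.

The *matched AUC* $b(s)$ is the optimal AUC of $W$ given $S=s$. It is at least the probability that a case outranks a control matched at $s$ on any given biomarker score. Conditions on $b(s)$ are imposed almost everywhere on the set where $S$ has positive density in both groups. Theorems 2.1 and 2.2 remain valid when $S$ is any vector of matching variables.

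### 2.1 *The range of the gain*

For $L>0$, put
$$K=1+\frac{\pi^2}{4L^2},\qquad J=\frac{L^3K^2}{\pi^2\cosh^2L}.$$
There is a unique $L$ such that
$$1-\delta_{obs}=\frac1{1+e^{2L}}+\frac JK. \tag{2.1}$$
Thus $J$ and $K$ are functions of $\delta_{obs}$ alone. Our main result is the following.

**THEOREM 2.1** Let $0<d<1/2$.

(a) For every joint distribution with $b(s)\ge 1/2+d$,
$$\Delta\ \ge\ \frac{3d^2J}{1+7d^2K}. \tag{2.2}$$

(b) For every $\delta_{obs}$ and $d$, there is a distribution with $b(s)=1/2+d$ and
$$\Delta\ \le\ \Big(1-\frac{l^2}{\sinh^2l}\Big)J=3d^2J\{1+O(d^2)\}, \tag{2.3}$$
where $l>0$ solves $\coth l-l/\sinh^2l=2d$.

Hence the coefficient $3J$ cannot be improved at any value of $\delta_{obs}$. The other end of the range has a closed form.

**THEOREM 2.2** Let $0<d<1/2$. For every joint distribution with $b(s)\le1/2+d$,
$$\Delta\ \le\ (1-\delta_{obs})\Big\{1-\frac{2(1-2d)}{2-\log(1-2d)}\Big\}. \tag{2.4}$$
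For every $\delta_{obs}$ and $d$, equality holds for some distribution with $b(s)=1/2+d$.

For small $d$, the right side of (2.4) is about $3d(1-\delta_{obs})$. The smallest gain is therefore quadratic in $d$, while the largest is linear.

For conditionally independent binormal predictors, the gain is
$$\Delta_N=\Phi\Big(\sqrt{z^2+\Phi^{-1}(1/2+d)^2}\Big)-\Phi(z),\qquad z=\Phi^{-1}(\delta_{obs}),$$
where $\Phi$ is the standard normal distribution function, with density $\phi$. Let $\Delta_{\min}$ be the infimum of $\Delta$ over the distributions in Theorem 2.1(a) with the given $\delta_{obs}$.

**COROLLARY 2.3** For every $\delta_{obs}$,
$$\lim_{d\to0}\frac{\Delta_{\min}}{\Delta_N}=\frac{3Jz}{\pi\phi(z)}\ \ge\ \frac{3\pi^2}{32}.$$
Equality is approached as $\delta_{obs}\to1/2$.

A large cohort reveals the whole distribution of $S$, and the matched AUC may vary with $s$. The next result gives the smallest gain in that setting. We scale $S$ to be one half of its own log-likelihood ratio.

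**THEOREM 2.4** Let $S$ have densities $f_1(s)=e^sh(s)$ and $f_0(s)=e^{-s}h(s)$ on a compact interval. Suppose $h$ is continuously differentiable there, positive in the interior and zero at the endpoints. Let $d(s)$ be positive and continuously differentiable on the interval. As $\tau\downarrow0$, the infimum of $\Delta$ over all biomarkers with $b(s)\ge1/2+\tau d(s)$ is
$$3\tau^2\int d(s)^2f_0(s)f_1(s)\,ds+o(\tau^2).$$

### 2.2 *A score that achieves the guarantee*

Let $V$ be the proportion of controls whose likelihood ratio for $S$ exceeds that of the subject. Given a biomarker score $Y$, let $U$ be the proportion of controls with the same $S$ whose $Y$ exceeds that of the subject. Ties are broken by independent randomization. These are placement values, so small values indicate high risk.

Let $p$ be a continuous distribution function that increases strictly from 0 to 1 on a compact interval. Define
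$$\bar p(x)=\frac12\int_{x-1}^{x+1}p(y)\,dy,\qquad X=\bar p^{-1}(V),$$
with the inverse taken on the support of $\bar p$. The combined score is
$$T=(1-U)\,p(X-1)+U\,p(X+1). \tag{2.5}$$
The partial risk-score selects a window of ranks, and the biomarker places the subject within that window.

To obtain (2.2), we take
$$p(x)=c\Big\{1-e^{ax}\Big(\cos\omega x-\frac a\omega\sin\omega x\Big)\Big\},\qquad 0\le x\le\frac\pi\omega, \tag{2.6}$$
with $p=0$ to the left and $p=1$ to the right. Here $c=1/(1+e^{2L})$ and $\omega=\pi a/(2L)$. The value of $a$, given by (S.7), depends only on $\delta_{obs}$ and $d$. The score $-T$ then achieves at least the gain (2.2) for every $Y$ whose matched AUC is at least $1/2+d$.

Now suppose phase II consists of $n$ independent pairs. Each contains a random case and a random control with the same $S$. Let $C_i$ equal $1$, $1/2$ or $0$ according as the case has the larger, the same or the smaller value of a pre-specified $Y$. Treating the rule that defines $V$ as known from phase I, put
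$$\xi_i=V_i-C_i\,p(X_i-1)-(1-C_i)\,p(X_i+1).$$
A case with $V_i=0$ contributes zero and needs no match.

**COROLLARY 2.5** Fix $d\in(0,1/2)$ and use (2.6). For every joint distribution, the average $\bar\xi$ is unbiased for the AUC of $-T$ minus $\delta_{obs}$. With probability at least $1-\alpha$,
$$\Delta\ \ge\ \bar\xi-6d\sqrt{\frac{2K\log(1/\alpha)}n}.$$
If the matched AUC of $Y$ is at least $1/2+d$ for every $s$, then $E\bar\xi$ is at least the right side of (2.2).

The confidence bound itself needs no condition on $b(s)$. Under the last condition, and for fixed $\delta_{obs}$, a gain of order $d^2$ can be certified with a number of pairs of order $d^{-2}$.

## 3. Numerical Study

Table 1 evaluates the formulas for a matched AUC of 0.55. The smallest possible gain lies between the fourth and fifth columns. In the rows with $\delta_{obs}\ge0.7$, these differ by about 8% or less.

Table 1. *Bounds on the gain in AUC when $d=0.05$.*

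| $\delta_{obs}$ | $J$ | $K$ | Guarantee (2.2) | Example (2.3) | Maximum (2.4) |
|---|---|---|---|---|---|
| 0.6 | 1.478 | 16.07 | 0.00865 | 0.01110 | 0.0580 |
| 0.7 | 0.643 | 4.49 | 0.00447 | 0.00483 | 0.0435 |
| 0.8 | 0.323 | 2.34 | 0.00232 | 0.00242 | 0.0290 |
| 0.9 | 0.133 | 1.56 | 0.00097 | 0.00100 | 0.0145 |

## 4. Data Analysis

We use only the summaries published by Pal Choudhury *and others* (2017). Their epidemiologic model for lung cancer has AUC 0.777 at ages 65–69. Taking this as $\delta_{obs}$ gives $J=0.380$ and $K=2.64$.

The reported relative risks for quartiles of C-reactive protein are 1, 1.52, 1.45 and 2.20. For illustration, treat these as odds ratios and suppose the quartiles are equally frequent among controls at each value of the partial risk-score. The matched AUC is then 0.574.

Among all biomarkers with this matched AUC, the smallest gain lies between 0.0057 and 0.0064, and the largest is 0.047. The binormal prediction is 0.0067. The guaranteed gain is about one quarter of the standard error, 0.023, reported for the AUC of the augmented model.

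## 5. Discussion

The results relate the accuracy seen in a matched study to the accuracy that can be gained in the population. For weak biomarkers, the binormal calculation is close to the worst case, which supports its use in planning. It can nevertheless greatly understate the gain from a biomarker that is decisive for a few subjects.

Three limitations should be noted. First, $\Delta$ refers to the best combination of the predictors. The score (2.5) achieves the guarantee, but a linear score with externally estimated coefficients need not.

Second, the condition on $b(s)$ in Theorem 2.1 cannot be replaced by its average over cases. A biomarker may be perfect in a high-risk stratum containing almost no controls, useless elsewhere, and add almost nothing. Theorem 2.4 and Corollary 2.5 allow for heterogeneity.

Third, we determine the largest gain exactly, but the smallest only to leading order in $d$. For fixed $d$, it is bracketed by (2.2) and (2.3), and its exact value remains open.

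## 6. Supplementary Material

The proofs follow the references.

## References

Barrett, H. H., Abbey, C. K. and Clarkson, E. (1998). Objective assessment of image quality. III. ROC metrics, ideal observers, and likelihood-generating functions. *Journal of the Optical Society of America A* **15**.

Chen, L., Esfandiari, H., Fu, G., Mirrokni, V. S. and Yu, Q. (2021). Feature cross search via submodular optimization. arXiv:2107.02139.

Fong, H., Kumar, V., Mehrotra, A. and Vishnoi, N. K. (2021). Fairness for AUC via feature augmentation. arXiv:2111.12823.

Glasser, G. J. (1962). Variance formulas for the mean difference and coefficient of concentration. *Journal of the American Statistical Association* **57**.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Annals of Mathematical Statistics* **27**.

Janes, H. and Pepe, M. S. (2008). Matching in studies of classification accuracy: implications for analysis, efficiency, and assessment of incremental value. *Biometrics* **64**.

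Kerr, K. F. and Pepe, M. S. (2011). Joint modeling, covariate adjustment, and interaction: contrasting notions in risk prediction models and risk prediction performance. *Epidemiology* **22**.

McIntosh, M. W. and Pepe, M. S. (2002). Combining several screening tests: optimality of the risk score. *Biometrics* **58**.

Pal Choudhury, P., Chaturvedi, A. K. and Chatterjee, N. (2017). Evaluating discriminatory accuracy of models using partial risk-scores in two-phase studies. arXiv:1710.04379.

Pepe, M. S. and Cai, T. (2004). The analysis of placement values for evaluating discriminatory measures. *Biometrics* **60**.

Pepe, M. S., Kerr, K. F., Longton, G. and Wang, Z. (2013). Testing for improvement in prediction model performance. *Statistics in Medicine* **32**.

Su, J. Q. and Liu, J. S. (1993). Linear combinations of multiple diagnostic markers. *Journal of the American Statistical Association* **88**.

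Zhang, J., Mao, F. and Wang, L. (2026). Risk-matched case-control sampling and semiparametric weight calibration for efficient biomarker assessment with binary outcomes. arXiv:2611.08238.

---

# Supplementary Materials

## 1. Preliminaries

### 1.1 *Placement values*

We use two standard consequences of the Neyman–Pearson lemma. First, $V$ is uniform among controls, and $E_1V=1-\delta_{obs}$. Its distribution function among cases is the optimal ROC curve, which is concave. Its law among cases is therefore a mixture of the point mass at zero and uniform laws on intervals $[0,v]$. Second, any randomized function $T$ of $(S,W)$ that is uniform among controls satisfies $E_1T\ge1-\delta_{full}$.

For values of $S$ occurring in only one group, take $U$ to be an independent uniform variable. Cases at such values have $V=T=0$.

The score (2.5) is uniform among controls. Indeed, in that group $U$ is uniform and independent of $X$, and $X$ has density
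$$H(x)=\bar p'(x)=\{p(x+1)-p(x-1)\}/2.$$
Given $X=x$, $T$ is uniform on an interval of length $2H(x)$. Its density at $t\in(0,1)$ is thus half the length of $\{x:p(x-1)<t<p(x+1)\}$, and that length is 2.

Let $b_Y(s)$ be the matched AUC of $Y$. Since $E_1(U\mid S,V)=1-b_Y(S)$,
$$\Delta\ge E_1(V-T)=E_1\big[V-b_Y(S)p(X-1)-\{1-b_Y(S)\}p(X+1)\big]. \tag{S.1}$$
Taking $Y$ to be the conditional likelihood ratio gives $b_Y=b$.

### 1.2 *The overlap measure*

For case and control densities $q_1,q_0$, define the *overlap measure* $h$ as the image of the measure with density $\sqrt{q_0q_1}$ under $\frac12\log(q_1/q_0)$. The optimal AUC $\delta$ satisfies
$$2(1-\delta)=\iint\min\{q_1(u)q_0(v),q_0(u)q_1(v)\}=\iint e^{-|x-y|}h(dx)h(dy)=:\|h\|^2. \tag{S.2}$$
The Fourier transform of $e^{-|x|}$ gives the formula of Barrett *and others* (1998):
$$\|h\|^2=\frac1\pi\int\frac{|\hat h(t)|^2}{1+t^2}\,dt. \tag{S.3}$$
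In particular, $\|\cdot\|$ comes from an inner product on finite signed measures.

The potential $k(x)=\int e^{-|x-y|}h(dy)$ satisfies $k-k''=2h$ in the sense of distributions. Write $\mathcal E(f)=\frac12\int(f^2+f'^2)$. Integration by parts and the Cauchy–Schwarz inequality give, for absolutely continuous $f$ with $\mathcal E(f)<\infty$,
$$\mathcal E(k)=\int k\,dh=\|h\|^2,\qquad \Big(\int f\,dh\Big)^2\le\mathcal E(f)\|h\|^2. \tag{S.4}$$

### 1.3 *The parameter $L$*

Let $\varepsilon(L)$ be the right side of (2.1), and put $\sigma=4L^2/\pi^2$. Differentiation gives
$$\varepsilon'(L)=\frac{3\sigma-1-2(1+\sigma)L\tanh L}{4\cosh^2L},\qquad J'(L)=K\varepsilon'(L). \tag{S.5}$$
The product $\cosh L=\prod_{j\text{ odd}}(1+\sigma/j^2)$ implies $L\tanh L\ge2\sigma/(1+\sigma)$, so $\varepsilon'<0$. Since $\varepsilon$ runs from $1/2$ to 0, equation (2.1) has a unique solution.

## 2. Proof of Theorem 2.1

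**Step 1: Choice of $a$.** For $a>0$, let $\omega=\pi a/(2L)$, $\zeta=a+i\omega$ and $r=|\zeta|^2=a^2K$. We consider only $r\le2$. Define real numbers $\theta,\gamma$ by
$$\zeta\coth\zeta=1-\theta+\gamma\zeta.$$
Put $n_j=\pi^2j^2$ and $N_j=|\zeta^2+n_j|^2$. From $\zeta\coth\zeta=1+\sum_{j\ge1}2\zeta^2/(\zeta^2+n_j)$ and $\zeta^2=2a\zeta-r$, we obtain
$$\theta=\sum_{j\ge1}\frac{2r(n_j-r)}{N_j},\qquad\gamma=\sum_{j\ge1}\frac{4an_j}{N_j}.$$
Since $(n_j-r)^2\le N_j\le(n_j+r)^2$ and $\sum1/n_j=1/6$,
$$1-\frac r{\sinh^2\sqrt r}\le\theta\le\frac r{3(1-r/\pi^2)},\qquad0<\gamma\le\frac{2a\theta}{r(1-r/\pi^2)}. \tag{S.6}$$
For the first inequality, note that replacing $N_j$ by $(n_j+r)^2$ gives the limit of $\theta$ as $\zeta\to\sqrt r$. With $f(\zeta)=\zeta\coth\zeta$, this limit is $1-f(\sqrt r)+\sqrt r f'(\sqrt r)=1-r/\sinh^2\sqrt r$.

Thus $\theta\to0$ as $r\to0$. Also $\theta>3/7$ at $r=2$, because $\sinh^2\sqrt2>7/2$. By continuity we can choose $a$, with $r\le2$, so that
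$$\theta=\frac{3d^2K}{1+7d^2K}. \tag{S.7}$$

**Step 2: An inequality between the parameters.** We show that
$$d\ge\frac{a\theta}{r(1-r/6)^2}. \tag{S.8}$$
Put $A=(1-r/6)^4$, $B=7r/9$ and $t=3\theta/r$. Then
$$A(1-r/\pi^2)\ge1-2r/3-r/\pi^2\ge1-B.$$
We claim that $A/t+Bt\ge1$. There are three cases.

- If $t\ge1$, the claim follows from the last display and the bound $1/t\ge1-r/\pi^2$ in (S.6).
- If $t<1$ and $B\le A$, then $A/t+Bt\ge A+B\ge1$.
- If $B>A$, then $B>1/2$, so $9/14<r\le2$. The function $4AB$ is log-concave in $r$ and exceeds 1.2 at both endpoints. Hence $A/t+Bt\ge2\sqrt{AB}>1$.

As $Bt=7\theta/3$, equation (S.7) now gives
$$d^2K=\frac\theta{3-7\theta}\ge\frac{\theta t}{3A}=\frac{\theta^2}{rA}.$$
Since $K=r/a^2$, this is (S.8). Together with (S.6), it also gives $0<\gamma\le2d<1$.

**Step 3: A monotone residual.** Let $D=\pi/\omega$, so that $D>2$. Let $\tilde p$ be the expression in (2.6) on the whole line. Then
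$$\tilde p'(x)=c(r/\omega)e^{ax}\sin\omega x,\qquad\tilde p(0)=0,\qquad\tilde p(D)=1.$$
Hence $p$ is a continuously differentiable distribution function, strictly increasing on $[0,D]$. Define
$$\rho(x)=\frac{1+\gamma}2p(x-1)+\frac{1-\gamma}2p(x+1)-(1-\theta)\bar p(x)-\theta c.$$
This expression vanishes identically when $p$ is replaced by $\tilde p$. The reason is that $\tilde p-c$ is a linear combination of $e^{\zeta x}$ and its conjugate, and
$$\cosh\zeta-\gamma\sinh\zeta=(1-\theta)\frac{\sinh\zeta}\zeta.$$
Therefore $\rho=0$ on $[1,D-1]$. We show that $\rho$ is non-decreasing on the two remaining parts of $[-1,D+1]$.

For $0\le y\le2$, put $u(y)=\tilde p(-y)$ and $v(y)=1-\tilde p(D+y)$. These are positive multiples of
$$\int_0^ye^{-at}\sin\omega t\,dt\quad\text{and}\quad\int_0^ye^{at}\sin\omega t\,dt.$$
The integrands are positive and log-concave on $(0,2]$, so their indefinite integrals are too. Thus $u'/u$ and $v'/v$ are non-increasing. Subtracting the identity for $\tilde p$ and differentiating gives
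$$2\rho'(1-y)=(1+\gamma)u'(y)-(1-\theta)u(y),$$
$$2\rho'(D-1+y)=(1-\gamma)v'(y)-(1-\theta)v(y).$$
Directly from the definition of $\rho$, we have $\rho'(-1)=\rho'(D+1)=0$. Both right sides therefore vanish at $y=2$. After division by $u(y)$ and $v(y)$, respectively, they are non-increasing in $y$. Hence they are non-negative on $(0,2]$.

**Step 4: An integrated inequality.** Define
$$\psi(x)=(\tfrac12+d)p(x-1)+(\tfrac12-d)p(x+1)-(1-\theta)\bar p(x)-\theta c.$$
Then $\psi=\rho-(2d-\gamma)H$. By Steps 2 and 3, $\psi\le0$ on $[-1,D-1]$. On $[D-1,D+1]$, $H$ is non-increasing, so $\psi$ is non-decreasing. Thus $\psi$ changes sign at most once, from negative to positive. To prove
$$\int_{-1}^x\psi\,d\bar p\le0\qquad\text{for all }x\in[-1,D+1], \tag{S.9}$$
it therefore suffices to treat $x=D+1$.

Since $E_0T=E_0V=1/2$ and $1-2c=\tanh L$,
$$\int\psi\,d\bar p=\frac\theta2\tanh L-2d\int H^2. \tag{S.10}$$
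Let $q=p'$. On $[0,D]$ we have $q'-2aq+r(p-c)=0$, and $q$ vanishes at both endpoints. Multiplying this equation and its derivative by $q$ and integrating gives
$$\int q^2=\frac{r\tanh L}{4a},\qquad\int q'^2=r\int q^2.$$
By Plancherel's theorem, $t^2$ has mean $r$ under the probability density proportional to $|\hat q(t)|^2$. Also $\hat H(t)=\hat q(t)\sin t/t$, and $(\sin t/t)^2\ge(1-t^2/6)_+^2$. The last function is convex in $t^2$, so Jensen's inequality yields
$$\int H^2\ge(1-r/6)^2\,\frac{r\tanh L}{4a}.$$
By (S.8), expression (S.10) is non-positive. This proves (S.9).

**Step 5: Proof of (a).** By (S.9), $\psi(X)$ has non-positive mean when $V$ is uniform on any interval $[0,v]$. At $V=0$ it equals $-\theta c\le0$. The mixture representation in Section 1.1 gives $E_1\psi(X)\le0$.

If $b_Y\ge1/2+d$, it follows that $E_1T\le(1-\theta)E_1V+\theta c$. Using (S.1), (2.1) and (S.7),
$$\Delta\ge E_1(V-T)\ge\theta(1-\delta_{obs}-c)=\frac{\theta J}K=\frac{3d^2J}{1+7d^2K}.$$

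**Step 6: Proof of (b).** Put $w=\pi/(2L)$. Let $S$ have case and control densities $e^{\pm s}h(s)$ on $[-L,L]$, where
$$h(s)=\frac{K\cos ws}{2w\cosh L}.$$
Both densities integrate to one, and $\int h^2=J$. The potential $k$ is even, solves $k-k''=2h$, and has $k(L)=e^{-L}$. Hence $k(s)=2h(s)/K+2c\cosh s$ on $[-L,L]$. This gives $\|h\|^2=2J/K+2c$, so $S$ has the required AUC.

Let $W$ be independent of $S$ within each group, with densities $e^{\pm y}/(2\sinh l)$ on $[-l,l]$. Its overlap measure $h_l$ is uniform, with mass $l/\sinh l$. By (S.2), its AUC is
$$\tfrac12+\tfrac12(\coth l-l/\sinh^2l)=\tfrac12+d.$$
We have $\iint\cosh(x-y)h_l(dx)h_l(dy)=1$. Moreover, $\cosh y-\cos ty\le(1+t^2)(\cosh y-1)$ for all real $t,y$. Therefore
$$1-|\hat h_l(t)|^2\le(1+t^2)(1-l^2/\sinh^2l).$$
The overlap measure of $(S,W)$ is $h*h_l$. By (S.3) and Plancherel's theorem,
$$\Delta=\frac1{2\pi}\int|\hat h(t)|^2\,\frac{1-|\hat h_l(t)|^2}{1+t^2}\,dt\le\Big(1-\frac{l^2}{\sinh^2l}\Big)J.$$
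Finally, $l=3d+O(d^3)$, which gives (2.3). ∎

## 3. Proof of Theorem 2.2

Put $\eta=1-2d$ and $\lambda=\frac12\log(1/\eta)$. Let $h_S$ and $h_{SW}$ be the overlap measures of $S$ and $(S,W)$. By (S.2), inequality (2.4) is equivalent to
$$\|h_{SW}\|^2\ge\frac\eta{1+\lambda}\|h_S\|^2. \tag{S.11}$$

**Step 1: A bound within one stratum.** We show that every overlap measure with $\|h\|^2\ge\eta$ satisfies
$$\int\min(1,e^{\lambda-|y|})\,h(dy)\ge\sqrt\eta. \tag{S.12}$$
Divide the half log-likelihood ratio into three zones at $-\lambda$ and $\lambda$, with the middle zone closed. Let $\alpha$ be the control probability of the top zone and $\beta$ the case probability of the bottom zone. Let $m_1,m_0,m$ be the case probability, control probability and $h$-mass of the middle zone. Then $m_0,m_1\le m/\sqrt\eta$, and the left side of (S.12) equals $m+(\alpha+\beta)/\sqrt\eta$.

Recall that $\|h\|^2$ is twice the probability of ordering a case-control pair incorrectly. Pairs in different zones contribute $2\alpha(m_1+\beta)+2\beta m_0$. Pairs within the top, bottom and middle zones contribute at most $\alpha(1-m_1-\beta)$, $\beta(1-m_0-\alpha)$ and $m^2$. Hence
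$$\|h\|^2\le\alpha(1+m_1)+\beta(1+m_0)+m^2\le(\alpha+\beta)(1+m/\sqrt\eta)+m^2.$$
If (S.12) failed, then $\alpha+\beta<\eta-m\sqrt\eta$. The last display would give $\|h\|^2<\eta$, a contradiction.

**Step 2: A test function.** Let $k$ be the potential of $h_S$, and set
$$\tilde k(y)=\max_{|u-y|\le\lambda}k(u).$$
Both functions are Lipschitz. Consider a point $y$ at which $\tilde k$ and $k(\cdot\pm\lambda)$ are differentiable. If the maximum is attained in the interior, then $\tilde k'(y)=0$. If it is attained at the right endpoint, then $\tilde k'(y)=k'(y+\lambda)\ge0$. At the left endpoint, $\tilde k'(y)=k'(y-\lambda)\le0$. Thus, almost everywhere,
$$\tilde k'(y)^2\le\{k'(y+\lambda)\}_+^2+\{k'(y-\lambda)\}_-^2,$$
and $\int\tilde k'^2\le\int k'^2$. Also,
$$2\tilde k(y)^2\le k(y-\lambda)^2+k(y+\lambda)^2+\int_{y-\lambda}^{y+\lambda}|2kk'|.$$
Integrating gives $\int\tilde k^2\le\int k^2+\lambda\int(k^2+k'^2)$. Therefore
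$$\mathcal E(\tilde k)\le(1+\lambda)\|h_S\|^2. \tag{S.13}$$

**Step 3: Proof of the inequality.** Since $k(u)\ge k(x)e^{-|u-x|}$,
$$\tilde k(x+y)\ge k(x)\min(1,e^{\lambda-|y|}).$$
Let $f_1,f_0$ be densities of $S$ with respect to a measure $\mu$, and let $x(s)=\frac12\log\{f_1(s)/f_0(s)\}$. Let $h_s$ be the overlap measure of $W$ given $S=s$. By hypothesis $\|h_s\|^2\ge\eta$, so (S.12) gives
$$\int\tilde k\,dh_{SW}=\int\sqrt{f_0(s)f_1(s)}\int\tilde k\{x(s)+y\}\,h_s(dy)\,\mu(ds)\ge\sqrt\eta\,\|h_S\|^2.$$
Combining this with (S.4) and (S.13) proves (S.11).

**Step 4: Equality.** Let a fraction $2\delta_{obs}-1$ of the cases, and no controls, have $S=\lambda+1$. For all other subjects, in either group, let $S$ have distribution $\nu$. Here $\nu$ is Lebesgue measure on $[-\lambda,\lambda]$ plus a unit atom at each endpoint, divided by $2+2\lambda$. Then $S$ has AUC $\delta_{obs}$.

Given $S=s\in[-\lambda,\lambda]$, let a case have $W=0$ with probability $\sqrt\eta\,e^s$, and $W=1$ otherwise. Let a control have $W=0$ with probability $\sqrt\eta\,e^{-s}$, and $W=-1$ otherwise. Then $b(s)=1-\eta/2=1/2+d$.

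The measure $h_{SW}$ is a translate of $\{2(1-\delta_{obs})\eta\}^{1/2}\nu$. The potential of $\nu$ equals $1/(1+\lambda)$ throughout $[-\lambda,\lambda]$, so $\|\nu\|^2=1/(1+\lambda)$. Equality holds in (S.11). ∎

## 4. Proof of Corollary 2.3

As $d\to0$, Theorem 2.1 gives $\Delta_{\min}\sim3d^2J$, while $\Delta_N\sim\pi d^2\phi(z)/z$. It remains to show that $J\ge\kappa\phi(z)/z$, where $\kappa=\pi^3/32<1$.

**Step 1: Reduction to one sign change.** Define $y=y(L)>0$ by $\kappa\phi(y)/y=J$, and put $F(L)=\Phi(-y)-\varepsilon(L)$. Since $\varepsilon(L)=\Phi(-z)$, it suffices to prove $F\ge0$. The function $F$ tends to zero as $L\to0$ and as $L\to\infty$. By (S.5),
$$F'(L)=J'(L)\Big\{\frac{y^2}{\kappa(1+y^2)}-\frac\sigma{1+\sigma}\Big\},\qquad J'(L)<0.$$
Put $\chi=1-\kappa$ and $y_*^2=\kappa\sigma/(1+\chi\sigma)$. Then $F'$ has the sign of $y_*-y$, which is also the sign of
$$G(\sigma)=\log J-\log\{\kappa\phi(y_*)/y_*\}.$$

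**Step 2: The sign of $G$.** We have $J=(\pi/8)\sigma^{-1/2}(1+\sigma)^2/\cosh^2L$. The product formula for $\cosh L$ gives
$$G(\sigma)=-2\sum_{j=3,5,\ldots}\log\Big(1+\frac\sigma{j^2}\Big)-\frac12\log(1+\chi\sigma)+\frac{\kappa\sigma}{2(1+\chi\sigma)}.$$
Thus $G(0)=0$ and $G(\sigma)\to-\infty$ as $\sigma\to\infty$. Moreover,
$$2(1+\chi\sigma)^2G'(\sigma)=\kappa-\chi(1+\chi\sigma)-4\sum_{j=3,5,\ldots}\frac{(1+\chi\sigma)^2}{j^2+\sigma}.$$
Each summand is convex, so the right side is concave. At zero it equals $\pi^3/16-\pi^2/2+3>0.003$. Hence $G$ first increases and then decreases, so it is first positive and then negative.

Therefore $F$ first increases and then decreases. Its limits are zero, so $F\ge0$.

As $L\to0$, we have $J\sim\pi^2/(16L)$ and $\delta_{obs}-1/2\sim L/4$. Thus $Jz/\phi(z)\to\kappa$, which proves optimality. ∎

## 5. Proof of Theorem 2.4

Write $I=\int d(s)^2h(s)^2\,ds$.

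**Step 1: Lower bound.** Let $X_0=-\int_0^S du/\{3d(u)\}$, and let $P$ be its distribution function among controls. Then $V=P(X_0)$ and $P'(X_0)=q(S)$, where $q(s)=3d(s)f_0(s)$. The function $P$ is continuously differentiable. Its second derivative is bounded, and is continuous in the interior of the support.

Apply (S.1) with $p(x)=P(\tau x)$. Uniformly in $x$, $\bar p(x)=P(\tau x)+O(\tau^2)$, so $\tau X\to X_0$ almost surely. Taylor expansion gives
$$H(X)=\tau P'(X_0)+o(\tau),\qquad\frac{p(X-1)+p(X+1)}2-\bar p(X)=\frac{\tau^2}3P''(X_0)+o(\tau^2).$$
The two left sides are uniformly $O(\tau)$ and $O(\tau^2)$, respectively. By dominated convergence,
$$\Delta\ge\tau^2\Big[2E_1\{d(S)q(S)\}-\tfrac13E_1P''(X_0)\Big]+o(\tau^2),$$
with a remainder that does not depend on the biomarker. The first term in brackets is $6I$. Since $q$ vanishes at the endpoints,
$$E_1P''(X_0)=-\int q(s)q'(s)e^{2s}\,ds=\int q(s)^2e^{2s}\,ds=9I.$$
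Hence $\Delta\ge3\tau^2I+o(\tau^2)$.

**Step 2: Attainment.** Given $S=s$, use the biomarker from Step 6 of the proof of Theorem 2.1, with matched AUC $1/2+\tau d(s)$. Its parameter is $l(s)=3\tau d(s)+O(\tau^3)$. Let $k$ be the potential of $h$. Since $\|h-h_{SW}\|^2\ge0$,
$$\Delta=\frac{\|h\|^2-\|h_{SW}\|^2}2\le\int h(s)\Big\{k(s)-\frac1{2\sinh l(s)}\int_{-l(s)}^{l(s)}k(s+y)\,dy\Big\}ds.$$
The function $k$ is twice continuously differentiable. Uniformly in $s$, the expression in braces is
$$\frac{l(s)^2}6\{k(s)-k''(s)\}+o(\tau^2)=3\tau^2d(s)^2h(s)+o(\tau^2).$$
Thus $\Delta\le3\tau^2I+o(\tau^2)$ for this biomarker. ∎

## 6. Proof of Corollary 2.5

We have $E(C_i\mid S_i,V_i)=b_Y(S_i)$. By (S.1), $E\xi_i=E_1(V-T)\le\Delta$. Since $T$ is uniform among controls, $E_1(V-T)$ is the AUC of $-T$ minus $\delta_{obs}$. Step 5 of the proof of Theorem 2.1 gives its lower bound when $b_Y\ge1/2+d$.

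Since $V_i=\bar p(X_i)$ lies between $p(X_i-1)$ and $p(X_i+1)$, we have $|\xi_i|\le2\max p'$. The function
$$p'(D-y)=(1-c)(r/\omega)e^{-ay}\sin\omega y$$
is maximized at a point where $\sin\omega y=\omega/\sqrt r$. Hence $\max p'\le\sqrt r$.

By (S.6) and $\sinh^2\sqrt r\ge r+r^2/3$, we have $\theta\ge r/(3+r)$. Together with (S.7), this gives $r\le3\theta/(1-\theta)\le9d^2K$. Thus $|\xi_i|\le6d\sqrt K$, and Hoeffding's inequality gives the confidence bound. ∎
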